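\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Improved Union Bound for Linear Programming Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the improved union bound of Gidon and
Be'ery for Linear Programming (LP) decoding of a binary linear code with
antipodal signaling over an additive white Gaussian noise channel. The bound
rests on two lower estimates for the probability that two pairwise error events
occur together. Each is obtained here from a single set inclusion: the
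intersection of the events contains a quadrant, and an arc turned through an
angle $\theta$ uncovers an angle of at most $\theta$. No correlation
inequality, monotonicity in the angle or dissection of the error region is
needed. The proof covers every parity-check matrix and every finite generating
set of its fundamental cone, with equal or unequal pseudo-weights.
\end{abstract}

\begin{IEEEkeywords}
Fundamental cone, Hunter bound, LP decoding, pseudo-weight, union bound.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{he} Linear Programming (LP) decoder \cite{FWK} minimizes a
linear cost over a polytope built from a parity-check matrix. With Binary
Phase-Shift Keying (BPSK) over an Additive White Gaussian Noise (AWGN) channel,
it fails when the noise falls in one of finitely many half-spaces, one for each
\emph{generator} of the \emph{fundamental cone} \cite{VK}, \cite{CS}. For
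high-density parity-check codes these half-spaces overlap heavily, and the sum
of their probabilities can far exceed the error probability \cite{LB}.

Gidon and Be'ery \cite[Theorem 14]{GB} subtract part of this overlap along the
edges of a spanning tree. Their result is the \emph{Improved LP Union Bound}
(ILP-UB). It is derived from Hunter's inequality \cite{Hunter} and from two
bounds on the probability of the union of two half-spaces
\cite[Theorem 12]{GB}, which are converted into bounds on the intersection. The
first bound, with an exponential term, comes from covering the union by four
planar regions specified in a figure. The second, with a product term, uses the
fact that among non-obtuse angles the intersection is least probable at a right
angle.

This last fact is stated in \cite{GB} without proof. It is a case of Slepian's
inequality \cite{Slepian}, and also follows from Plackett's formula for the
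derivative of a normal probability with respect to the correlation
\cite{Plackett}. Ma, Liu and Bai \cite[Lemmas 3 and 4]{MLB} prove it for two
codewords of equal weight, by writing the probability as a double integral and
differentiating a limit of integration.

In this paper, we prove the ILP-UB without that fact and without the four
regions. We work inside the half-space that is \emph{farther} from the origin
and ask how much of it the nearer one covers. Because both distances are
positive, the covered part contains a quadrant whose probability is exactly the
required product. The uncovered part occupies an angle of at most $\theta$ on
each circle about the origin, where $\theta$ is the angle between the
generators, and this gives the exponential term.

The contribution is this shorter route; the inequalities themselves are known.
The spanning-tree step is due to Hunter \cite{Hunter} and Worsley
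\cite{Worsley}, and we include its standard proof. The radial integral that we
evaluate is the probability of the sector in \cite{GB}. Measuring the overlap
one circle at a time is a planar form of the Hotelling--Naiman tube argument
(see \cite{JS}), and for equal thresholds the same exponential term appears in
Efron's length bound \cite{Efron}. Product bounds for the bivariate normal tail
are studied by Willink \cite{Willink}.

Sec.~\ref{sec:prelim} fixes the notation and reduces the error event to a union
of half-spaces. Sec.~\ref{sec:bound} proves the bound.
Sec.~\ref{sec:discussion} compares the argument with the earlier ones and
records a small sharpening, and Sec.~\ref{sec:concl} sums up.

\section{Preliminaries and Definitions}\label{sec:prelim}

\subsection{LP Decoding}

Let $H$ be a binary parity-check matrix with $n$ columns. For each row of $H$,
take the convex hull of the words in $\{0,1\}^n$ that satisfy that check. The
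intersection of these hulls is the \emph{fundamental polytope}
$\mathcal{P}\subseteq[0,1]^n$, and its conic hull is the \emph{fundamental
cone} $\mathcal{K}(H)\subseteq\mathbb{R}_+^n$.

\begin{defn}
Nonzero vectors $\bw_1,\dots,\bw_M$ are \emph{generators} of $\mathcal{K}(H)$
if $\mathcal{K}(H)$ is the set of their nonnegative linear combinations. We
write $\theta_{ij}$ for the angle, in radians, between $\bw_i$ and $\bw_j$.
\end{defn}

The generators need not be independent or minimal in number. Their entries are
nonnegative, so $0\le\theta_{ij}\le\pi/2$. We assume $M\ge1$, since otherwise
$\mathcal{P}=\{\mathbf{0}\}$ and the decoder cannot fail.

As in \cite{GB}, all probabilities are conditioned on transmission of the
all-zeros codeword $\bx_0$. The received vector is
$\by=\gamma(1,\dots,1)+\bz$, where $\gamma>0$ is the BPSK amplitude and $\bz$
has independent $\mathcal{N}(0,\sigma^2)$ entries, $\sigma>0$. The LP decoder
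minimizes $\langle\bw,\by\rangle$ over $\bw\in\mathcal{P}$. We count ties as
errors, so $P_r^{LPD}(error\mid\bx_0)$ is the probability that
$\langle\bw,\by\rangle\le0$ for some nonzero $\bw\in\mathcal{P}$. Such an $\bw$
is a nonnegative combination of the generators with some positive coefficient,
and hence $\langle\bw_i,\by\rangle\le 0$ for some $i$. Thus
\begin{equation}
P_r^{LPD}(error\mid\bx_0)\le P_r\Bigl(\bigcup_{i=1}^M E_i\Bigr),
\qquad E_i\triangleq\{\langle\bw_i,\by\rangle\le0\}.
\label{eq:union}
\end{equation}

\begin{defn}[\cite{VK}]
The \emph{pseudo-weight} of $\bw_i$ is
$w_p(\bw_i)\triangleq\|\bw_i\|_1^2/\|\bw_i\|_2^2$. The distance from the
transmitted signal to the boundary of $E_i$ is
$r_i\triangleq\gamma\sqrt{w_p(\bw_i)}>0$.
\end{defn}

The variables $Z_i\triangleq-\langle\bw_i,\bz\rangle/(\sigma\|\bw_i\|_2)$ are
jointly Gaussian with mean $0$, variance $1$ and covariances
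$\cos\theta_{ij}$. Since
$\langle\bw_i,\by\rangle=\|\bw_i\|_2\,(r_i-\sigma Z_i)$, we have
\begin{equation}
E_i=\{Z_i\ge r_i/\sigma\},\qquad P_r(E_i)=Q(r_i/\sigma),
\label{eq:pairwise}
\end{equation}
where $Q(x)\triangleq(2\pi)^{-1/2}\int_x^\infty e^{-t^2/2}\,dt$.

\subsection{Spanning Trees}

Throughout, $\tau$ is a spanning tree of the complete graph whose nodes are the
$M$ generators. Choose a root of $\tau$ and number the nodes in order of their
distance from it. Each node $k\ge2$ then has a parent $p(k)<k$, and the pairs
$(k,p(k))$ are exactly the edges of $\tau$.

\section{Improved LP Union Bound}\label{sec:bound}

We begin with Hunter's inequality. Fix $\tau$ and number its nodes as above. If
$k$ is the least index for which $E_k$ occurs, then either $k=1$ or $E_{p(k)}$
does not occur. Therefore
\begin{equation}
P_r\Bigl(\bigcup_{i=1}^M E_i\Bigr)
\le P_r(E_1)+\sum_{k=2}^M P_r(E_k\setminus E_{p(k)})
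=\sum_{i=1}^M P_r(E_i)-\sum_{(i,j)\in\tau}P_r(E_i\cap E_j).
\label{eq:hunter}
\end{equation}
It remains to bound each intersection from below.

\begin{thm}\label{thm:pair}
Let $\bw_i,\bw_j$ be generators with $r_i\le r_j$, and put $a=r_i/\sigma$,
$b=r_j/\sigma$ and $\theta=\theta_{ij}$. Then
\begin{equation}
P_r(E_i\cap E_j)\ge
\max\Bigl\{Q(a)Q(b),\;Q(b)-\frac{\theta}{2\pi}e^{-b^2/2}\Bigr\}.
\label{eq:pair}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $\xi_1,\xi_2$ be independent standard normal variables. The pair
$(Z_j,Z_i)$ has the same law as $(\xi_1,\;\xi_1\cos\theta+\xi_2\sin\theta)$, so
$P_r(E_i\cap E_j)=P_r(A\cap B)$ for the half-planes
\[
A=\{\xi_1\cos\theta+\xi_2\sin\theta\ge a\},\qquad B=\{\xi_1\ge b\}.
\]
Recall that $0<a\le b$ and $0\le\theta\le\pi/2$.

\emph{The quadrant.} If $\xi_1\ge b$ and $\xi_2\ge a$, then
$\xi_1\cos\theta+\xi_2\sin\theta\ge a(\cos\theta+\sin\theta)\ge a$. So
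$A\cap B$ contains $\{\xi_1\ge b,\ \xi_2\ge a\}$, which has probability
$Q(a)Q(b)$.

\emph{The arc.} Consider the circle of radius $\rho$ about the origin. If
$\rho<b$, it misses $B$. If $\rho\ge b$, it meets $B$ in an arc of polar angles
$[-\beta,\beta]$. Since $a\le b$, the half-plane $A$ contains $B$ turned
through $\theta$ about the origin, and hence contains the arc
$[\theta-\beta,\theta+\beta]$. On this circle, $B\setminus A$ therefore lies
within $[-\beta,\theta-\beta)$, an arc of angle $\theta$. Integrating in polar
coordinates gives
\[
Q(b)-P_r(A\cap B)=P_r(B\setminus A)
\le\int_b^\infty\frac{\theta}{2\pi}\,e^{-\rho^2/2}\rho\,d\rho
=\frac{\theta}{2\pi}e^{-b^2/2},
\]
which is the second estimate.
\end{IEEEproof}

\begin{thm}[ILP-UB, {\cite[Theorem 14]{GB}}]\label{thm:main}
Let $H$ be a binary parity-check matrix and let $\bw_1,\dots,\bw_M$ be
generators of $\mathcal{K}(H)$. For BPSK over an AWGN channel with noise
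variance $\sigma^2$,
\begin{multline}
P_r^{LPD}(error\mid\bx_0)\le\sum_{i=1}^M Q\Bigl(\frac{r_i}{\sigma}\Bigr)\\
+\min_{\tau}\sum_{(i,j)\in\tau}\min\left\{
-Q\Bigl(\frac{\max(r_i,r_j)}{\sigma}\Bigr)
+\frac{\theta_{ij}}{2\pi}e^{-\frac{\max(r_i^2,r_j^2)}{2\sigma^2}},\;
-Q\Bigl(\frac{r_i}{\sigma}\Bigr)Q\Bigl(\frac{r_j}{\sigma}\Bigr)\right\},
\label{eq:main}
\end{multline}
where $\tau$ ranges over the spanning trees of the complete graph on the
generators.
\end{thm}

\begin{IEEEproof}
Combine \eqref{eq:union} with \eqref{eq:hunter}, insert \eqref{eq:pairwise} and
\eqref{eq:pair}, and minimize over $\tau$.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

The steps \eqref{eq:union}--\eqref{eq:hunter} are shared with \cite{GB}. The
simplification lies in Theorem~\ref{thm:pair}, and it affects both terms.

For the product term, the arguments of \cite{GB} and \cite{MLB} let the angle
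vary and rely on the monotonicity of a Gaussian integral. Another standard
route conditions on one variable and applies Chebyshev's correlation inequality
for monotone functions. The general correlation inequalities hold for
thresholds of either sign, which is more than decoding requires. With positive
thresholds, the whole step reduces to $\cos\theta+\sin\theta\ge1$. Positivity
is what makes this possible: for $a=b<0$ and $0<\theta<\pi/2$, the corner of
the quadrant lies outside $A$.

For the exponential term, \cite{GB} covers the union by four regions, evaluates
each, and passes to the intersection by inclusion--exclusion. Here only the set
$B\setminus A$ is measured. Neither the angle $\beta$ nor the crossing point of
the two boundary lines has to be located. The cases $r_i=r_j$ and
$\theta_{ij}=0$ also need no separate treatment. The first of these is excluded
from the statement of \cite[Theorem 12]{GB}, although \eqref{eq:main} uses it
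whenever a tree edge joins generators of equal pseudo-weight.

The quadrant can be enlarged with no extra work. Since
$\cos\theta+\tan(\theta/2)\sin\theta=1$, the same computation shows that
$A\cap B$ contains $\{\xi_1\ge b,\ \xi_2\ge a\tan(\theta/2)\}$. In the notation
of Theorem~\ref{thm:pair},
\begin{equation}
P_r(E_i\cap E_j)\ge Q\bigl(a\tan(\theta/2)\bigr)\,Q(b).
\label{eq:sharper}
\end{equation}
Lower bounds of this form are known for the bivariate normal tail
\cite{Willink}. The right-hand side exceeds $Q(a)Q(b)$ whenever
$\theta<\pi/2$, and equals it at $\theta=\pi/2$. Using it in place of the
product on each edge of \eqref{eq:main} therefore gives a valid bound that is
at least as tight as the ILP-UB.

\begin{example}
Let $a=b=2$ and $\theta=\pi/3$. The two estimates in \eqref{eq:pair} are about
$5.2\cdot10^{-4}$ and $1.9\cdot10^{-4}$, whereas \eqref{eq:sharper} gives about
$2.8\cdot10^{-3}$.
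\end{example}

\section{Conclusions}\label{sec:concl}

We have proved the ILP-UB for BPSK over the AWGN channel, for every
parity-check matrix and with no restriction on the pseudo-weights. Apart from
the standard reduction to half-spaces and the spanning-tree step, the proof
consists of two inclusions in the plane and one elementary integral.

\begin{thebibliography}{13}

\bibitem{FWK}
J.~Feldman, M.~J. Wainwright and D.~R. Karger, ``Using linear programming to
decode binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~3,
pp.~954--972, 2005.

\bibitem{VK}
P.~O. Vontobel and R.~Koetter, ``Graph-cover decoding and finite-length
analysis of message-passing iterative decoding of LDPC codes,''
arXiv:cs/0512078, 2005.

\bibitem{CS}
P.~Chaichanavong and P.~H. Siegel, ``Relaxation bounds on the minimum
pseudo-weight of linear block codes,'' arXiv:cs/0508046, 2005.

\bibitem{LB}
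A.~Lifshitz and Y.~Be'ery, ``On pseudocodewords and decision regions of linear
programming decoding of HDPC codes,'' arXiv:1105.2631, 2011.

\bibitem{GB}
O.~Gidon and Y.~Be'ery, ``On pseudocodewords and improved union bound of linear
programming decoding of HDPC codes,'' arXiv:1203.1850, 2012.

\bibitem{Hunter}
D.~Hunter, ``An upper bound for the probability of a union,''
\emph{J. Appl. Probab.}, vol.~13, no.~3, pp.~597--603, 1976.

\bibitem{Slepian}
D.~Slepian, ``The one-sided barrier problem for Gaussian noise,''
\emph{Bell Syst. Tech. J.}, vol.~41, no.~2, pp.~463--501, 1962.

\bibitem{Plackett}
R.~L. Plackett, ``A reduction formula for normal multivariate integrals,''
\emph{Biometrika}, vol.~41, pp.~351--360, 1954.

\bibitem{MLB}
X.~Ma, J.~Liu and B.~Bai, ``New techniques for upper-bounding the ML decoding
performance of binary linear codes,'' arXiv:1104.1471.

\bibitem{Worsley}
K.~J. Worsley, ``An improved Bonferroni inequality and applications,''
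\emph{Biometrika}, vol.~69, no.~2, pp.~297--302, 1982.

\bibitem{JS}
I.~Johnstone and D.~Siegmund, ``On Hotelling's formula for the volume of tubes
and Naiman's inequality,'' \emph{Ann. Statist.}, vol.~17, no.~1, pp.~184--194,
1989.

\bibitem{Efron}
B.~Efron, ``The length heuristic for simultaneous hypothesis tests,''
\emph{Biometrika}, vol.~84, no.~1, pp.~143--157, 1997.

\bibitem{Willink}
R.~Willink, ``Bounds on the bivariate normal distribution function,''
\emph{Commun. Statist. Theory Methods}, vol.~33, no.~10, pp.~2281--2297, 2004.

\end{thebibliography}

\end{document}
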